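\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dr}{\operatorname{drop}}
\newcommand{\Fit}{\mathsf{Fit}}
\newcommand{\Mean}{\mathsf{Mean}}
\newcommand{\Scan}{\mathsf{Scan}}
\newcommand{\Cover}{\mathsf{Cover}}

\title{Robust Contextual Decision Making at the Optimal Sampling Rate,\\ without Smoothness or Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

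\begin{document}
\maketitle

\begin{abstract}
This paper studies the training of a nonconvex decision policy against the worst distribution in a Wasserstein ball whose center is known only through samples. \citet{li2024} proposed a data augmentation method for this problem. For smooth costs with a strongly concave inner maximization, they bounded the squared gradient of the dual objective by $O(T^{-1/2})$ after $T$ samples. For the worst-case cost itself, this guarantee yields only $O(T^{-1/4})$, and existing general-purpose tools yield $O(T^{-1/3})$. We give an algorithm, built on the same augmentation step, that attains $O(\sqrt{\log(T/\delta)/T})$ for the worst-case cost with probability $1-\delta$. Equivalently, it finds an $\epsilon$-stationary policy from $O(\epsilon^{-4}\log(1/(\epsilon\delta)))$ samples. The cost need only be Lipschitz and weakly convex in the policy, and the bound does not depend on the dimensions, the radius or the nominal distribution. The algorithm sweeps nested ranges of radii that it never estimates accurately, and it identifies the prescribed radius only at the end. We also prove that every method needs $\Omega(\epsilon^{-4}\log(1/\delta))$ samples, even for a smooth cost that is strongly convex in the policy and strongly concave in the covariates. The two bounds match when $\delta\le\epsilon$.
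\end{abstract}

\section{Introduction}\label{sec1}

In contextual optimization, a decision maker observes covariates $x$, takes a decision $f(\theta;x)$, and pays a cost that depends on an outcome $y$ revealed later \citep{sadana2025}. We write $\xi=(x,y)$ and abbreviate the cost $c(f(\theta;x);y)$ to $c(\theta,\xi)$. The available distribution $Q$ of $\xi$ is usually inexact. A standard protection is the distributionally robust optimization (DRO) model
\begin{equation}\label{dro}
\inf_{\theta\in\Theta}F(\theta),\qquad F(\theta)=\sup_{P:\,W_d(P,Q)\le\rho}\Ex_P[c(\theta,\xi)],
\end{equation}
where $W_d$ is a Wasserstein distance. By duality, $F(\theta)=\min_{\gamma\ge0}H(\theta,\gamma)$, where $H$ is an expectation under $Q$ and the multiplier $\gamma$ prices the transport budget.

The DA-SGD algorithm of \citet{li2024} draws a sample, perturbs it adversarially, and takes a gradient step in $(\theta,\gamma)$. Their main theorem bounds the average of $\Ex\|\nabla H\|^2$ over $T$ iterations by $O(T^{-1/2})$. This result leaves two challenges.

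The first concerns the assumptions. The theorem needs a smooth cost and a strongly concave perturbation problem. A norm is linear along rays from its center, so a norm penalty supplies no curvature along those rays, and the cost must supply it. This excludes the newsvendor cost with a linear policy, which is convex in $x$.

The second concerns the conclusion. A small gradient of $H$ does not give an equally small gradient of $F$, because $H$ can be almost flat in $\gamma$. We show that $\|\nabla H\|$ can be of order $\epsilon^2$ at a policy that is not $\epsilon$-stationary for $F$. The expected transport cost therefore matters at accuracy $\epsilon^2$, and one estimate of that accuracy takes about $\epsilon^{-4}$ samples. A nonconvex method makes about $\epsilon^{-2}$ steps, so estimating it at every step takes about $\epsilon^{-6}$ samples.

We meet both challenges with a data augmentation algorithm that sweeps the radius (DA-Sweep). Our contributions are the following.
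\begin{itemize}
\item DA-Sweep finds an $\epsilon$-stationary policy for the DRO model \eqref{dro} with $O(\epsilon^{-4}\log(1/(\epsilon\delta)))$ samples and augmentation steps (Theorem~\ref{main}). For this criterion the theorem of \citet{li2024} gives $O(\epsilon^{-8})$, and the best bound we can extract from other existing results is $O(\epsilon^{-6})$.
\item Given the augmentation step, the guarantee needs neither smoothness nor concavity. When $H$ is smooth, it also bounds the projected gradient of $H$ at the same rate (Proposition~\ref{compare}).
\item Every method needs $\Omega(\epsilon^{-4}\log(1/\delta))$ samples, even under the assumptions of \citet{li2024} together with strong convexity (Theorem~\ref{lower}).
\end{itemize}

Section~\ref{sec2} reviews related work. Section~\ref{sec3} describes the model and the algorithm, Section~\ref{sec4} states the guarantees, and Section~\ref{sec5} concludes. All proofs are in the Appendix.

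\section{Literature Review}\label{sec2}

Decision rules for contextual problems were studied by \citet{ban2019}, and Wasserstein robust rules by \citet{zhang2024}. We concentrate on stochastic algorithms. \citet{sinha2018} analyzed adversarial training with a fixed multiplier and a strongly concave inner problem. That method solves a penalized model and does not enforce a given radius. \citet{li2024} added the update of the multiplier. \citet{le2025} uses entropic smoothing for weakly convex costs and obtains the rate $O(\log T/\sqrt T)$, up to a sampling error, for the Moreau envelope of $H$ in both variables. Like the result of \citet{li2024}, this measures joint stationarity in $(\theta,\gamma)$. For convex costs, \citet{blanchet2022} obtain fast rates with affine rules, quadratic transport costs and small radii, and \citet{chen2026} analyze an online best-response method.

Stationarity of a nonsmooth objective such as $F$ is usually measured by the gradient of its Moreau envelope. For an ordinary expectation of weakly convex functions, $O(\epsilon^{-4})$ samples suffice \citep{dd2019,dg2019}, and \citet{lipan2026} show that this many first-order queries are necessary. To apply the bound of \citet{dd2019} to $F$, one can rescale $\gamma$ to an interval of length $O(\epsilon)$, which makes the proximal term in $\gamma$ negligible. The Lipschitz constant then grows to $O(1/\epsilon)$, and the bound becomes $O(\epsilon^{-6})$. In the smooth case, variance reduction \citep{fang2018} reaches $\|\nabla H\|\le\epsilon^2$, again with $O(\epsilon^{-6})$ samples.

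The same exponent appears in general stochastic nonconvex--concave minimax optimization \citep{rafique2022,sapd2022}. There, in a gradient oracle model, \citet{song2026} prove an $\Omega(\epsilon^{-6})$ lower bound for zero-respecting methods that allows variance reduction. For penalized divergence models, \citet{jin2021} obtain $O(\epsilon^{-4})$, but their analysis does not cover transport balls.

Our work differs from these studies in reaching the exponent four for the radius-constrained objective $F$. Several ingredients are borrowed. The outer proximal steps follow \citet{dg2019}. Stored points serve as control variates, as in \citet{johnson2013}. The inner solver is that of \citet{lacoste2012}, with a high-probability bound of the type proved by \citet{harvey2019}. We also use the median of means \citep{nemirovski1983} and the two-point method for lower bounds \citep{tsybakov2009}. To our knowledge, the implicit representation of the radius, the nested sweep and its amortized analysis are new.

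\section{DA-Sweep Framework for DRO}\label{sec3}

Section~\ref{sec31} states the assumptions and the optimality criterion. Section~\ref{sec32} presents the algorithm.

\subsection{Preliminaries on the Robust Model}\label{sec31}

All norms are Euclidean. The set $\Theta$ is closed and convex. As in \citet{li2024}, the transport cost is $d(\xi,\xi')=\|x-x'\|+\kappa\|y-y'\|$ with $\kappa\in(0,\infty]$, and $W_d(P,Q)$ is the least expected value of $d$ over couplings of $P$ and $Q$. The choice $\kappa=\infty$ forbids changes of the outcome.

\begin{assumption}\label{a1}
All distributions are supported on a compact set $\Xi$. Every finite value of $d$ on $\Xi^2$ is at most $D$, and $0<\rho\le D$.
\end{assumption}

\begin{assumption}\label{a2}
The cost is continuous, and there are known positive constants $\ell,G,\Gamma,\Delta$ such that:
(i) $c(\cdot,\xi)$ is $G$-Lipschitz and $c(\cdot,\xi)+\frac\ell2\|\cdot\|^2$ is convex on $\Theta$;
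(ii) $|c(\theta,\xi)-c(\theta,\xi')|\le\Gamma d(\xi,\xi')$;
(iii) the initial point $\theta_0\in\Theta$ satisfies $F(\theta_0)-\inf_\Theta F\le\Delta$.
\end{assumption}

If $\Theta$ is compact, the smooth costs of \citet{li2024} satisfy Assumption~\ref{a2}. If $\Theta$ is unbounded, the uniform constants $G$ and $\Gamma$ are additional requirements. Define
\[
\psi(\theta,\gamma;\xi)=\max_{\xi'\in\Xi:\ d(\xi,\xi')<\infty}\{c(\theta,\xi')-\gamma d(\xi,\xi')\},\qquad
\Psi=\Ex_Q[\psi(\cdot;\xi)],\qquad H=\Psi+\gamma\rho .
\]
Strong duality \citep{gao2023,duality2025} states that $F(\theta)=\inf_{\gamma\ge0}H(\theta,\gamma)$. For $\gamma\ge\Gamma$ we have $\psi(\theta,\gamma;\xi)=c(\theta,\xi)$, so
\begin{equation}\label{dual}
F(\theta)=\min_{0\le\gamma\le\Gamma}H(\theta,\gamma).
\end{equation}
The function $\psi+\frac\ell2\|\theta\|^2$ is a maximum of jointly convex functions of $(\theta,\gamma)$, so it is jointly convex. Moreover, $\psi$ is $G$-Lipschitz in $\theta$, and it is nonincreasing and $D$-Lipschitz in $\gamma$.

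\begin{assumption}[Augmentation Step]\label{a3}
We can draw independent samples from $Q$. Given $(\theta,\gamma,\xi)$, an augmentation step returns a point $\xi'$ that attains $\psi(\theta,\gamma;\xi)$ within a tolerance $\eta$, together with its objective value. It also returns a subgradient $g$ with $\|g\|\le G$, meaning that
\[
c(\theta',\xi')\ge c(\theta,\xi')+\langle g,\theta'-\theta\rangle-\tfrac\ell2\|\theta'-\theta\|^2\qquad(\theta'\in\Theta).
\]
\end{assumption}

This step plays the role of the inner loop of DA-SGD. We will need $\eta$ of order $\epsilon^2$, which up to a logarithm is the tolerance $T^{-1/2}$ used by \citet{li2024}. The step is also available without concavity.

\begin{example}[Piecewise Concave Cost]
If $\Xi$ is convex and $c$ is a maximum of finitely many functions concave in $\xi$, the step solves one convex program per piece. This covers the unsmoothed newsvendor cost with any policy that is affine in $x$.
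\end{example}

\begin{example}[Single-Index Policy]
Let $\kappa=\infty$, let the covariates range over a convex set, and let $f(\theta;x)$ be a sigmoid or ELU function of $\theta^\top x$. Cut the range of $\theta^\top x'$ into intervals on which the cost varies by at most $\eta$. Project $x$ onto the feasible part of each resulting slab. The best of these projections attains $\psi$ within $\eta$.
\end{example}

\begin{definition}[Stationarity]
The Moreau envelope of $F$ is $M(z)=\min_{\theta\in\Theta}\{F(\theta)+\ell\|\theta-z\|^2\}$. A policy $\theta$ is \emph{$\epsilon$-stationary} if $\|\nabla M(\theta)\|\le\epsilon$. The \emph{residual} of a pair $(\theta,\gamma)$ is $\cR(\theta,\gamma)=H(\theta,\gamma)-M(\theta)$.
\end{definition}

If $p$ attains the minimum in $M(\theta)$, then $\nabla M(\theta)=2\ell(\theta-p)$, and this vector is a subgradient at $p$ of $F$ restricted to $\Theta$ \citep{dd2019}. The function minimized in $M(\theta)$ is $\ell$-strongly convex, so $F(\theta)-M(\theta)\ge\frac\ell2\|\theta-p\|^2$. Hence
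\begin{equation}\label{res}
\frac{\|\nabla M(\theta)\|^2}{8\ell}+\big[H(\theta,\gamma)-F(\theta)\big]\le\cR(\theta,\gamma).
\end{equation}
Both terms on the left are nonnegative. A small residual therefore certifies both the policy and the multiplier.

\subsection{Data Augmentation Algorithm with Radius Sweeps}\label{sec32}

\paragraph{Units.} Fix $\epsilon>0$ and put $\tau=\epsilon^2/(4\cdot10^6\ell)$. We measure costs in units of $\tau$, policies in units of $\sqrt{\tau/\ell}$, and multipliers in units of $\Gamma$. In these units $\ell=\Gamma=1$, and the other constants become
\[
\bar G=G/\sqrt{\ell\tau},\qquad \bar D=D\Gamma/\tau,\qquad \bar\rho=\rho\Gamma/\tau,\qquad \bar\Delta=\Delta/\tau .
\]
Put $\bar V=1+\bar G^2+\bar D$. The algorithm and all lemmas use these units.

For $u=(\theta,\gamma)\in\Theta\times[0,1]$, a center $z\in\Theta$ and any real number $r$, let
\begin{align*}
\Phi_{z,r}(u)&=\Psi(u)+r\gamma+\|\theta-z\|^2, & M_r(z)&=\min_u\Phi_{z,r}(u),\\
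E_{z,r}(u)&=\Phi_{z,r}(u)-M_r(z), & e_{z,r}(\gamma)&=\min_\theta E_{z,r}(\theta,\gamma).
\end{align*}
We call $r$ a radius and $E_{z,r}$ the excess. By \eqref{dual}, $M_{\bar\rho}=M$. The function $e_{z,r}$ is continuous and convex, with minimum zero.

The algorithm has levels $j=0,\dots,k$ and uses the parameters
\[
S=200,\qquad q=10^8,\qquad \sigma_j=16^j,\qquad A_j=16^{j+2},\qquad a_j=(60S\cdot64^j)^2 .
\]
Here $k$ is the least nonnegative integer with $a_k\ge\bar D$. Note that
\begin{equation}\label{scales}
a_j=a_0\,16^j\sigma_j^2,\qquad 4096^k\le1+\bar D,\qquad a_j\le a_0\bar V .
\end{equation}
We also use a sufficiently large absolute constant $C_1$ and a confidence parameter $\Lambda\ge1$.

\paragraph{Anchors.} The algorithm does not store its working radius as a number. It stores an object that determines the radius.

\begin{definition}[Anchor]
An anchor $\cA=(I,u^-,u^+,v)$ consists of a closed interval $I\subseteq[0,1]$ of length $|I|>0$, two points $u^\pm=(\theta^\pm,\gamma^\pm)\in\Theta\times I$ with $\gamma^+-\gamma^-\ge|I|/2$, and a number $v$. Its radius $r(\cA)$ is defined by
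\begin{equation}\label{anchor}
v=\Psi(u^+)-\Psi(u^-)+r(\cA)(\gamma^+-\gamma^-).
\end{equation}
\end{definition}

Estimating $r(\cA)$ accurately is expensive. Optimizing at the radius $r(\cA)$ is cheap, because the two stored points cancel the part of the sampling noise that is linear in $\gamma$.

\paragraph{Subroutines.} The current center $z$ is a global variable. Every subroutine draws fresh samples.
\begin{itemize}
\item $\Fit(\gamma)$ starts from $\theta_1=z$ and runs $n=\lceil64\bar G^2\Lambda\rceil$ iterations. Iteration $t$ augments a new sample at $(\theta_t,\gamma)$ and receives $g_t$. It then sets $\theta_{t+1}$ to the projection of $\theta_t-\frac2{t+1}(g_t+2(\theta_t-z))$ onto $\{\theta\in\Theta:\|\theta-z\|\le\bar G\}$. The output is $(\sum_{t\le n}t\theta_t/\sum_{t\le n}t,\ \gamma)$.

\item $\Mean(X,n)$ takes a linear combination $X(\xi)$ of at most three values of $\psi(\cdot;\xi)$. It returns the median of $\lceil8\Lambda\rceil$ averages of $X$, each over $\lceil n\rceil$ samples. The values of $\psi$ are computed by augmentation steps.

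\item $\Scan(j,\cA,s)$ takes the equally spaced grid $\gamma_0<\dots<\gamma_q$ spanning $I$. For each $i$ it computes $u_i=(\theta_i,\gamma_i)=\Fit(\gamma_i)$ and $\lambda_i=(\gamma_i-\gamma^-)/(\gamma^+-\gamma^-)$, and then
\begin{align*}
X_i(\xi)&=\psi(u_i;\xi)-(1-\lambda_i)\psi(u^-;\xi)-\lambda_i\psi(u^+;\xi),\\
m_i&=\Mean(X_i,\,C_1\bar V16^j)+\lambda_iv+s\gamma_i/|I|+\|\theta_i-z\|^2 .
\end{align*}
Its \emph{target radius} is $r=r(\cA)+s/|I|$. By \eqref{anchor}, $m_i$ estimates $\Phi_{z,r}(u_i)$ up to a constant that does not depend on $i$.
\end{itemize}

The recursive procedure $\Cover$ has two outcomes. It \emph{completes} when it holds a nearly stationary policy for every radius within $A_j/|I|$ of $r(\cA)$. It \emph{expires} when the center has moved so often that the anchor must be replaced.

\begin{algo}[$\Cover(j,\cA)$]\label{alg1}\leavevmode
\begin{enumerate}
\item If $j=0$, run $\Scan(0,\cA,0)$ and let $\hat u=(\hat\theta,\hat\gamma)$ be a point $u_i$ with the smallest $m_i$. If $\|\hat\theta-z\|\le S$, store $\hat u$ and return \emph{complete}. Otherwise make the \emph{move} $z\leftarrow z+S(\hat\theta-z)/\|\hat\theta-z\|$ and return \emph{expired}.
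\item If $j\ge1$, set $b=1$ and repeat the following while $b\le32$.
\begin{enumerate}
\item If at least $64^j$ moves have been made since this call began, return \emph{expired}.
\item Run $\Scan(j,\cA,s_b)$ with the offset $s_b=(b-16.5)A_{j-1}$.
\item Let $i^-$ and $i^+$ be the smallest and largest elements of $\mathcal L=\{i:m_i\le\min_lm_l+2a_{j-1}\}$. Form $\cA'=(I',u_{i^-},u_{i^+},v')$ with
\begin{align*}
I'&=[\gamma_{\max\{i^--1,0\}},\ \gamma_{\min\{i^++1,q\}}],\\
v'&=(m_{i^+}-\|\theta_{i^+}-z\|^2)-(m_{i^-}-\|\theta_{i^-}-z\|^2).
\end{align*}
\item Run the child call $\Cover(j-1,\cA')$. If it completes, store it with the offset $s_b$ and increase $b$ by one.
\end{enumerate}
When the loop ends, return \emph{complete}.
\end{enumerate}
\end{algo}

\begin{algo}[DA-Sweep]\label{alg2}\leavevmode
\begin{enumerate}
\item Set $z=\theta_0$.
\item Compute $u^-=(\theta^-,0)=\Fit(0)$ and set $u^+=(\theta^-,1)$. Let $Z=\psi(u^+;\cdot)-\psi(u^-;\cdot)$ and $v=\Mean(Z,C_1\bar V16^k)+\bar\rho$. Run $\Cover(k,([0,1],u^-,u^+,v))$. Repeat this step until such a call completes, and make that call current.
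\item For $j=k,\dots,1$, take the anchor of the current call, let $Z=\psi(u^+;\cdot)-\psi(u^-;\cdot)$, and compute
\[
\hat s=|I|\left(\bar\rho-\frac{v-\Mean\big(Z,\ C_1(\bar V16^j+\bar D^2/\sigma_j^2)\big)}{\gamma^+-\gamma^-}\right).
\]
Make current the stored child whose offset is nearest to $\hat s$.
\item Output the pair $\hat u$ stored by the current call.
\end{enumerate}
\end{algo}

The algorithm aborts if some $\cA'$ is not an anchor, or if it would exceed the sample budget in Theorem~\ref{main}. Moves are never undone, so an expired call still makes progress.

\begin{remark}[Online Use]
Each sample is used in at most three augmentation steps and is then discarded. The samples may come from a data stream or from bootstrapping a data set of any size.
\end{remark}

\section{Performance Guarantee}\label{sec4}

Section~\ref{sec41} gives the general guarantee. Section~\ref{sec42} compares it with the criterion of \citet{li2024}, and Section~\ref{sec43} shows that its order is optimal.

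\subsection{Stationarity of the Output for the DRO Model}\label{sec41}

Throughout this subsection Assumptions~\ref{a1}--\ref{a3} hold, and $\eta\le1/8$ in the scaled units. We first describe how the excess responds to the center and to the radius.

\begin{lemma}[Stability]\label{geom}
All minimizers of $\Phi_{z,r}$ have the same policy component $p_r(z)$. Moreover:
\begin{enumerate}
\item[(a)] $\|\theta-p_r(z)\|^2\le2E_{z,r}(u)$.
\item[(b)] $|\sqrt{E_{z,r}(u)}-\sqrt{E_{z',r}(u)}|\le3\|z-z'\|$.
\item[(c)] If $u$ and a minimizer of $\Phi_{z,r'}$ lie in $\Theta\times I$ for an interval $I$, then $E_{z,r'}(u)\le E_{z,r}(u)+|r-r'||I|$.
\item[(d)] If $\Phi_{z,r},\Phi_{z,r'},\Phi_{z',r},\Phi_{z',r'}$ all have minimizers in $\Theta\times I$, then $M_r(z)-M_r(z')$ and $M_{r'}(z)-M_{r'}(z')$ differ by at most $|r-r'||I|$.
\end{enumerate}
\end{lemma}

A difference of two values of $\psi$ can have variance of order $\bar D^2\asymp\epsilon^{-4}$. The next lemma shows that interpolating in $\gamma$ reduces this to order $\epsilon^{-2}$ at points of bounded excess.

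\begin{lemma}[Three-Point Variance]\label{var}
Let $u_0,u_1,u_2$ satisfy $E_{z,r}(u_i)\le h$ and $\gamma_1=(1-t)\gamma_0+t\gamma_2$ with $t\in[0,1]$. Then
\[
\Var_Q\big[\psi(u_1;\xi)-(1-t)\psi(u_0;\xi)-t\psi(u_2;\xi)\big]\le19h(\bar G^2+\bar D+h).
\]
\end{lemma}

A \emph{request} is one execution of $\Fit$ or $\Mean$. A request $\Fit(\gamma)$ \emph{succeeds} if its output satisfies $E_{z,r}(u)\le e_{z,r}(\gamma)+1$; this condition does not depend on $r$. A request $\Mean(X,n)$ succeeds if its output is within $2\sqrt{\Var_Q(X)/n}+\frac12$ of $\Ex_QX$.

\begin{lemma}[Sampling Accuracy]\label{prim}
Conditionally on the past, each request succeeds with probability at least $1-e^{-\Lambda}$.
\end{lemma}

A call $\Cover(j,\cA)$ that starts at the center $z_0$ is \emph{valid} if
\begin{equation}\label{valid}
E_{z,r}(u^\pm)\le5a_j\qquad\text{and}\qquad e_{z,r}\ge a_j/2\ \text{ on }[0,1]\setminus I
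\end{equation}
for all $z\in\Theta$ with $\|z-z_0\|\le2S\cdot64^j$ and all $r$ with $|r-r(\cA)||I|\le A_j$. For such $z$ and $r$, every minimizer of $\Phi_{z,r}$ lies in $\Theta\times I$.

\begin{lemma}[Validity of the Anchors]\label{prop}
A call of level $j$ makes at most $2\cdot64^j$ moves and at most $96$ child calls. As long as all requests succeed, the following statements hold.
\begin{enumerate}
\item[(a)] Every call receives an anchor and is valid.
\item[(b)] Every anchor of level $k$ satisfies $|r(\cA)-\bar\rho|\le A_k$. An anchor $\cA'$ formed from a scan of level $j\ge1$ with target radius $r$ satisfies $|r(\cA')-r||I'|\le A_{j-1}/4$.
\item[(c)] The point $\hat u$ chosen at level $0$ satisfies $E_{z,r(\cA)}(\hat u)\le144$.
\end{enumerate}
\end{lemma}

Each change of radius changes the objective and can undo earlier progress. At level $j$ the loss is of order $16^j$ per call, whereas a call expires only after $64^j$ moves. This difference in growth bounds the total work.

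\begin{lemma}[Total Work]\label{count}
Suppose that all requests have succeeded up to the end of some call of level $k$. Let $n_j$ be the number of calls of level $j$ made so far. Then
\[
\sum_{j=0}^kn_j16^j\le3\bar\Delta+5\cdot32^k .
\]
\end{lemma}

We now return to the original units.

\begin{theorem}[Algorithm Convergence]\label{main}
There are absolute constants $C,C_1,C_2$ with the following property. Let $\epsilon>0$ and $\delta\in(0,\frac12)$, and let Assumptions~\ref{a1}--\ref{a3} hold with $\eta\le\tau/8$. Put
\[
V=1+\frac{G^2+\ell D\Gamma}{\epsilon^2},\qquad K=1+\frac{\ell(\Delta+D\Gamma)}{\epsilon^2},\qquad \Lambda=\log\frac{C_2K}{\delta}.
\]
Then Algorithm~\ref{alg2} uses at most $T=CVK\log(K/\delta)$ samples and $3T$ augmentation steps. With probability at least $1-\delta$, its output satisfies
\[
\cR(\hat\theta,\hat\gamma)\le\frac{\epsilon^2}{8\ell},\qquad\text{and hence}\qquad\|\nabla M(\hat\theta)\|\le\epsilon .
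\]
\end{theorem}

For fixed problem constants, the theorem bounds both $\|\nabla M(\hat\theta)\|^2$ and $H(\hat\theta,\hat\gamma)-F(\hat\theta)$ by $O(\sqrt{\log(T/\delta)/T})$. The bound is uniform in $Q$, $\rho$ and the dimensions.

\begin{remark}[Other Transport Costs]
The proof uses $d$ only through $0\le d\le D$ and \eqref{dual}. It therefore applies to any continuous nonnegative transport cost with $d(\xi,\xi)=0$, such as a squared norm. If $\max_\xi c(\theta,\xi)-\min_\xi c(\theta,\xi)\le B$ for all $\theta$, one may drop Assumption~\ref{a2}(ii) and take $\Gamma=B/\rho$, because $H(\theta,\gamma)>H(\theta,0)$ for $\gamma>B/\rho$.
\end{remark}

\subsection{Special Case 1: Smooth and Strongly Concave Costs}\label{sec42}

The following instance is smooth, strongly concave in the covariates, and strongly convex in the policy.

\begin{example}[A Nearly Flat Multiplier]\label{hard}
Let $\Theta=[-1,1]$, $\Xi=[-1,1]^2\times[0,1]$, $\kappa=\infty$, $\rho=\frac12$ and $\theta_0=0$. For $\omega\in(0,\frac14]$, let
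\[
c(\theta,\xi)=\tfrac12(\theta-\omega)^2+y(3x_1+\theta x_2)-\tfrac12\|x\|^2 .
\]
Under $Q_i$, $i=0,1$, we have $x=0$, and $y$ is Bernoulli with mean $\pi_i$, where $\pi_0=\frac12$ and $\pi_1=1/(2\sqrt{1+\omega^2})$. Assumptions~\ref{a1} and~\ref{a2} hold with $(\ell,G,\Gamma,D,\Delta)=(1,3,5,3,3)$. The smoothness, strong concavity and variance assumptions of \citet{li2024} hold with constants independent of $\omega$.
\end{example}

\begin{proposition}[Comparison of the Criteria]\label{compare}
Suppose that $\nabla H$ is $L$-Lipschitz on $U=\Theta\times[0,\Gamma]$, and put $L'=L+2\ell$. Let $\mathcal G(u)=L'\big(u-\Pi_U(u-\nabla H(u)/L')\big)$ be the projected gradient, which equals $\nabla H(u)$ when the projection $\Pi_U$ is inactive. Then for $u\in U$,
\begin{equation}\label{sandwich}
\frac{\|\mathcal G(u)\|^2}{2L'}\le\cR(u)\le\frac{\|\nabla_\theta H(u)\|^2}{2\ell}+\Gamma|\nabla_\gamma H(u)| .
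\end{equation}
In Example~\ref{hard} with $Q=Q_0$, the point $(\theta,\gamma)=(2\omega/3,0)$ has $\|\nabla H\|\le\omega^2/9$ and $\|\nabla M(\theta)\|\ge\omega/8$.
\end{proposition}

By the left inequality, Theorem~\ref{main} also gives $\|\mathcal G(\hat u)\|^2=O(\sqrt{\log(T/\delta)/T})$. This is the constrained form of the criterion of \citet{li2024}. By the right inequality, their guarantee gives $\Ex\|\nabla M\|^2=O(T^{-1/4})$ for iterates in $U$. The example shows that this conversion must lose a square root.

\subsection{Special Case 2: Strongly Convex Costs and the Lower Bound}\label{sec43}

\begin{corollary}[Solution Convergence]\label{strong}
Suppose that each $c(\cdot,\xi)$ is $\lambda$-strongly convex, take $\ell=\lambda$, and let $\theta_R$ solve \eqref{dro}. Then every $\theta$ satisfies
\begin{equation}\label{dist}
\|\theta-\theta_R\|\le\frac3{2\lambda}\|\nabla M(\theta)\| .
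\end{equation}
In particular, the output in Theorem~\ref{main} is within $3\epsilon/(2\lambda)$ of $\theta_R$ with probability at least $1-\delta$.
\end{corollary}

Without robustness, strong convexity gives a squared distance of order $1/T$. The next theorem shows that this acceleration is impossible for the DRO model, whatever the amount of computation.

\begin{theorem}[Lower Bound]\label{lower}
In Example~\ref{hard}, let $\hat\theta$ be any estimator based on $T$ independent samples. It may be randomized and may know the cost. Then
\[
\max_{i\in\{0,1\}}\ \Pr\nolimits_{Q_i}\big(|\hat\theta-\theta_R(Q_i)|\ge\omega/12\big)\ge\tfrac14\exp(-T\omega^4/4).
\]
Consequently, let $\epsilon\le1/80$, $\delta<1/4$ and $\omega=20\epsilon$. If $\hat\theta$ is $\epsilon$-stationary with probability at least $1-\delta$ under both $Q_0$ and $Q_1$, then
\[
T\ge\frac{\log(1/(4\delta))}{40000\,\epsilon^4}.
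\]
\end{theorem}

Thus, for $\delta\le\epsilon\le1/80$, the sample complexity of the class with the constants of Example~\ref{hard} is $\Theta(\epsilon^{-4}\log(1/\delta))$. Adding smoothness, strong concavity and strong convexity does not change this order. The choice $\omega=T^{-1/4}/4$ also gives $\max_i\Ex_{Q_i}|\hat\theta-\theta_R(Q_i)|^2=\Omega(T^{-1/2})$. Hence no algorithm improves the order stated in Corollary~2 of \citet{li2024}.

\section{Conclusions}\label{sec5}

This paper determines how many samples are needed to find a stationary policy of a Wasserstein DRO model with a prescribed radius. The answer is $\epsilon^{-4}$ up to a logarithm, and the upper bound needs neither smoothness nor concavity. The result is theoretical: the absolute constants are very large, the work inside an augmentation step is not counted, and we report no experiments.

Three questions remain. The first is whether a single-loop method with moderate constants attains the same rate. The second is whether the factor $\log K$ can be removed at a fixed confidence level. The third is what rate is possible when several transport budgets, and hence several multipliers, are present.

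\appendix
\section{Proofs for Section~\ref{sec41}}

In this appendix, constants hidden in $O(\cdot)$ are absolute.

\subsection{Proof of Lemma~\ref{geom}}

The function $\Phi_{z,r}$ is continuous and coercive, so it has a minimizer $u^*$. Since $\Phi_{z,r}-\frac12\|\theta\|^2$ is jointly convex, for $t\in(0,1)$ we have
\[
0\le E_{z,r}(u^*+t(u-u^*))\le tE_{z,r}(u)-\tfrac12t(1-t)\|\theta-\theta^*\|^2 .
\]
Dividing by $t$ and letting $t\to0$ gives (a) and the uniqueness of $\theta^*$.

For (b), let $u'$ minimize $\Phi_{z',r}$. Using (a),
\[
E_{z',r}(u)=\Phi_{z,r}(u)-\Phi_{z,r}(u')+2\langle\theta-\theta',z-z'\rangle\le E_{z,r}(u)+3\sqrt{E_{z',r}(u)}\,\|z-z'\| .
\]
Hence $\sqrt{E_{z',r}(u)}\le\sqrt{E_{z,r}(u)}+3\|z-z'\|$. Exchanging $z$ and $z'$ gives (b).

For (c), let $u'\in\Theta\times I$ minimize $\Phi_{z,r'}$. Then
\[
E_{z,r'}(u)=\Phi_{z,r}(u)-\Phi_{z,r}(u')+(r'-r)(\gamma-\gamma')\le E_{z,r}(u)+|r-r'||I| .
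\]

For (d), let $\gamma_r,\gamma_{r'}\in I$ be the multipliers of minimizers of $\Phi_{z,r}$ and $\Phi_{z,r'}$. Evaluating each function at the minimizer of the other gives
\[
(r-r')\gamma_r\le M_r(z)-M_{r'}(z)\le(r-r')\gamma_{r'} .
\]
So $M_r(z)-M_{r'}(z)$ lies in the interval $(r-r')I$. The same holds at $z'$, which proves (d). \qed

\subsection{Proof of Lemma~\ref{var}}

Let $\bar u=(1-t)u_0+tu_2=(\bar\theta,\gamma_1)$. By Lemma~\ref{geom}(a), the policies of $u_0,u_1,u_2,\bar u$ lie within $\sqrt{2h}$ of $p_r(z)$. Their pairwise distances are therefore at most $\sqrt{8h}$. Define
\[
Y(\xi)=(1-t)\psi(u_0;\xi)+t\psi(u_2;\xi)-\psi(\bar u;\xi)+t(1-t)\|\theta_0-\theta_2\|^2 ,
\]
where $\theta_0,\theta_2$ here denote the policies of $u_0,u_2$. This is the gap in Jensen's inequality for the convex function $\psi(u;\xi)+r\gamma+\|\theta-z\|^2$. Thus $Y\ge0$, and
\[
\Ex Y=(1-t)E_{z,r}(u_0)+tE_{z,r}(u_2)-E_{z,r}(\bar u)\le h .
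\]
The Lipschitz bounds give $Y\le3\bar G\sqrt h+\bar D+2h$. Hence $\Ex Y^2\le h(3\bar G\sqrt h+\bar D+2h)$.

The variable in the lemma equals $[\psi(u_1;\xi)-\psi(\bar u;\xi)]-Y$ plus a constant. The points $u_1$ and $\bar u$ have the same multiplier, so the bracket is at most $\bar G\sqrt{8h}$ in absolute value. The variance is therefore at most
\[
16\bar G^2h+2h(3\bar G\sqrt h+\bar D+2h)\le h(19\bar G^2+2\bar D+7h),
\]
where we used $2\bar G\sqrt h\le\bar G^2+h$. \qed

\subsection{Proof of Lemma~\ref{prim}}

\emph{The routine $\Mean$.} The condition $\gamma^+-\gamma^-\ge|I|/2$ gives $\lambda_i\in[-1,2]$. So in every request the absolute coefficients of $X$ sum to at most $4$. Inexact augmentation thus changes each average, and their median, by at most $4\eta\le\frac12$. By Chebyshev's inequality, each exact average is within $2\sqrt{\Var(X)/n}$ of $\Ex X$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the averages have this property with probability at least $1-\exp(-\lceil8\Lambda\rceil/8)$. Their median then has it too.

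\emph{The routine $\Fit$.} Let $\phi_t(\theta)=\psi(\theta,\gamma;\xi_t)+\|\theta-z\|^2$. Let $\phi$ be its expectation, which is $1$-strongly convex, and let $\theta^*$ minimize $\phi$ on $\Theta$. The inequality $\phi(\theta^*)\le\phi(z)$ gives $\|\theta^*-z\|\le\bar G$, so $\theta^*$ lies in the set onto which we project.

Put $\tilde g_t=g_t+2(\theta_t-z)$, $R_t=\|\theta_t-\theta^*\|^2$ and $Z_t=\phi_t(\theta_t)-\phi_t(\theta^*)$. Then $\|\tilde g_t\|\le3\bar G$. Assumption~\ref{a3} and nonexpansiveness of the projection give, respectively,
\[
Z_t\le\langle\tilde g_t,\theta_t-\theta^*\rangle-\tfrac12R_t+\eta,\qquad
\langle\tilde g_t,\theta_t-\theta^*\rangle\le\frac{t+1}4(R_t-R_{t+1})+\frac{9\bar G^2}{t+1}.
\]
Therefore $tZ_t\le\frac14[t(t-1)R_t-t(t+1)R_{t+1}]+9\bar G^2+t\eta$. Summing,
\begin{equation}\label{regret}
\sum_{t\le n}tZ_t\le9n\bar G^2+\eta\sum_{t\le n}t .
\end{equation}

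Given the past, $Z_t$ has mean $\mu_t=\phi(\theta_t)-\phi(\theta^*)\ge R_t/2$ and lies in an interval of length $2\bar G\sqrt{R_t}$. With $\alpha=1/(2n\bar G^2)$, Hoeffding's lemma gives
\[
\Ex\big[e^{\alpha t(\mu_t-Z_t)}\mid\text{past}\big]\le e^{\alpha^2t^2\bar G^2R_t/2}\le e^{\alpha t\mu_t/2}.
\]
So $\exp(\alpha\sum_{t\le n}t(\mu_t/2-Z_t))$ has expectation at most one. By Markov's inequality, with probability at least $1-e^{-\Lambda}$,
\[
\tfrac12\sum_{t\le n}t\mu_t\le\sum_{t\le n}tZ_t+2n\bar G^2\Lambda .
\]
By \eqref{regret} and the convexity of $\phi$, the weighted average then has optimality gap at most
\[
2\eta+\frac{(36+8\Lambda)\bar G^2}{n+1}\le\frac14+\frac{44}{64}<1 .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{prop}}

A call of level $0$ makes at most one move. A call of level $j\ge1$ has made fewer than $64^j$ moves when its last child starts. By induction it makes at most $64^j+2\cdot64^{j-1}\le2\cdot64^j$ moves. An expired call of level $j$ makes at least $64^j$ moves. Hence a call has at most $64$ expired children, in addition to at most $32$ complete ones. Each move goes toward a point of $\Theta$ without passing it, so $z$ stays in $\Theta$. In particular, \eqref{valid} applies to every center visited during a valid call.

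\medskip\noindent\emph{Step 1: a sufficient condition for validity.} We claim that a call of level $j$ starting at $z_0$ is valid if, for some $r^\circ$,
\begin{equation}\label{suff}
|r^\circ-r(\cA)||I|\le A_j,\qquad E_{z_0,r^\circ}(u^\pm)\le4a_j,\qquad e_{z_0,r^\circ}\ge a_j\ \text{ outside }I .
\end{equation}
Take $z$ and $r$ as in the definition of validity. Then $3\|z-z_0\|\le0.1\sqrt{a_j}$. Lemma~\ref{geom}(b) gives $E_{z,r^\circ}(u^\pm)\le4.41a_j$, and $e_{z,r^\circ}\ge0.81a_j$ outside $I$. So a minimizer $\gamma^\circ$ of $e_{z,r^\circ}$ lies in $I$.

Consider the convex function
\[
\chi(\gamma)=e_{z,r^\circ}(\gamma)+(r-r^\circ)(\gamma-\gamma^\circ),\qquad \chi(\gamma^\circ)=0 .
\]
On $I$ its linear term has absolute value at most $2A_j\le0.1a_j$. By continuity, $\chi\ge0.71a_j$ at each endpoint of $I$ that lies in $(0,1)$. By convexity, $\chi\ge0.71a_j$ outside $I$. It follows that $-0.1a_j\le\min\chi\le0$. Now
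\[
E_{z,r}(u)=E_{z,r^\circ}(u)+(r-r^\circ)(\gamma-\gamma^\circ)-\min\chi .
\]
This gives $E_{z,r}(u^\pm)\le4.61a_j$, and $e_{z,r}\ge\chi\ge0.71a_j$ outside $I$. The claim follows.

\medskip\noindent\emph{Step 2: calls of level $k$.} Here $|Z|\le\bar D$, so $\Var Z\le\bar D^2\le\bar Va_k$. By \eqref{scales}, a successful request has error at most $\sigma_k$ when $C_1$ is large enough. Thus $|r(\cA)-\bar\rho|\le\sigma_k\le A_k$.

Since $0\le\bar\rho\le\bar D$, the function $\Phi_{z,\bar\rho}$ is $\bar D$-Lipschitz in $\gamma$. Therefore $e_{z,\bar\rho}(0)\le\bar D$ and $E_{z,\bar\rho}(u^\pm)\le2\bar D+1\le4a_k$. As $I=[0,1]$, condition \eqref{suff} holds with $r^\circ=\bar\rho$.

\medskip\noindent\emph{Step 3: a scan inside a valid call.} Let $j$ be the level, $z$ the current center and $r$ the target radius. All offsets satisfy $|s|\le A_j$, so \eqref{valid} holds for $(z,r)$. Write $e=e_{z,r}$, $E_i=E_{z,r}(u_i)$ and $w_i=\max\{1,E_i/a_j\}$.

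Order the three points $u_i,u^-,u^+$ by their multipliers. Then $X_i$ is the variable of Lemma~\ref{var} multiplied by $1$ if $\lambda_i\in[0,1]$, by $-\lambda_i$ if $\lambda_i>1$, and by $-(1-\lambda_i)$ if $\lambda_i<0$. Each factor has absolute value at most $2$. Lemma~\ref{var} with $h=5a_jw_i$, together with \eqref{scales}, gives
\[
\Var X_i=O(\bar Va_jw_i^2)=O(\bar V16^j\sigma_j^2w_i^2).
\]
By \eqref{anchor},
\[
\Ex X_i+\lambda_iv+s\gamma_i/|I|+\|\theta_i-z\|^2=\Phi_{z,r}(u_i)-\Psi(u^-)-r(\cA)\gamma^- .
\]
The algorithm uses only differences of the $m_i$, so we may shift them by a common constant. For $C_1$ large enough, success of the requests then gives
\begin{equation}\label{err}
|m_i-E_i|\le\sigma_jw_i,\qquad e(\gamma_i)\le E_i\le e(\gamma_i)+1 .
\end{equation}

A minimizer $\gamma^*$ of $e$ lies in $I$. One of $\gamma^\pm$ is at distance at least $|I|/4$ from $\gamma^*$, and $e(\gamma^\pm)\le5a_j$. By convexity, $e\le60a_j/q$ on the segment of length $3|I|/q$ from $\gamma^*$ toward that point. Thus
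\begin{equation}\label{three}
\text{at least three grid points satisfy }e(\gamma_i)\le60a_j/q .
\end{equation}

From \eqref{err}, $m_i\ge\min\{E_i,a_j\}-\sigma_j$ for all $i$. Also $m_i\le e(\gamma_i)+2\sigma_j$ whenever $e(\gamma_i)\le a_j/2$. Hence $-\sigma_j\le\min_lm_l\le60a_j/q+2\sigma_j$. Put $\beta_j=10^{-6}a_j$, which is at least $60a_j/q+3\sigma_j$. We obtain
\begin{align}
m_i-\min_lm_l&\ge\min\{E_i,a_j\}-\beta_j&&\text{for all }i,\label{low}\\
m_i-\min_lm_l&\le e(\gamma_i)+\beta_j&&\text{if }e(\gamma_i)\le a_j/2 .\label{up}
\end{align}
For $j=0$, \eqref{low} shows that the chosen point has excess at most $\beta_0=144$. This is (c).

\medskip\noindent\emph{Step 4: the child anchor.} Let $j\ge1$. Then $a_j=4096a_{j-1}$ and $\beta_j\le a_{j-1}$. By \eqref{low}, every $i\in\mathcal L$ has $E_i\le3a_{j-1}$. By \eqref{up}, every $i$ with $e(\gamma_i)\le a_{j-1}$ belongs to $\mathcal L$. By \eqref{three}, $i^+-i^-\ge2$. The interval $I'$ adds at most two grid cells to $[\gamma_{i^-},\gamma_{i^+}]$, so $\gamma_{i^+}-\gamma_{i^-}\ge|I'|/2$. Thus $\cA'$ is an anchor.

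Next we show that $e\ge a_{j-1}$ to the right of $I'$. If $i^+=q$, these points lie outside $I$, and \eqref{valid} applies. If $i^+<q$, then $e(\gamma_{i^++1})>a_{j-1}$, whereas $e\le a_{j-1}$ at the grid points in \eqref{three}, which lie to the left of $\gamma_{i^++1}$. Convexity gives the claim. The left side is symmetric.

Finally, $w_{i^\pm}=1$. By \eqref{err}, $v'$ is within $2\sigma_j$ of $\Psi(u_{i^+})-\Psi(u_{i^-})+r(\gamma_{i^+}-\gamma_{i^-})$. Hence
\[
|r(\cA')-r||I'|\le4\sigma_j=A_{j-1}/4 .
\]
So the child satisfies \eqref{suff} at level $j-1$ with $r^\circ=r$. Induction over the calls proves (a)--(c). \qed

\subsection{Proof of Lemma~\ref{count}}

Let $N$ be the number of moves so far, and let $W=\sum_jn_j16^j$.

\emph{Counting calls.} Calls of the same level do not overlap in time, so at most $N/64^j$ calls of level $j$ have expired. At most one call of level $k$ is complete. For $j<k$, at most $32n_{j+1}$ calls of level $j$ are complete. Downward induction gives $n_j\le2N/64^j+32^{k-j}$. Therefore
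\begin{equation}\label{W}
W\le3N+2\cdot32^k .
\end{equation}

\emph{Progress of a move.} For a call $\nu$ that starts at $z$ and ends at $z'$, let $r_\nu$ be the radius of its anchor, and put $\dr_\nu(r)=M_r(z)-M_r(z')$. A complete call of level $0$ has drop zero.

For an expired call of level $0$, put $p=p_{r_\nu}(z)$. Lemmas~\ref{geom}(a) and~\ref{prop}(c) give $\|\hat\theta-p\|\le\sqrt{288}\le S/10$. Since $\|\hat\theta-z\|>S$, we get $\langle z'-z,p-z\rangle\ge0.9S^2$. Evaluating $\Phi_{z',r_\nu}$ at a minimizer of $\Phi_{z,r_\nu}$ gives
\[
\dr_\nu(r_\nu)\ge\|p-z\|^2-\|p-z'\|^2\ge0.8S^2=32000 .
\]

\emph{Loss from changing the radius.} Let $\nu'$ be a child of a call $\nu$ of level $j$, and let $r$ be the target radius of the scan that created $\nu'$. Both calls are valid, and the first and last centers of $\nu'$ are visited during both. Apply Lemma~\ref{geom}(d) first with the interval of $\nu$ and then with the interval of $\nu'$:
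\[
|\dr_{\nu'}(r_\nu)-\dr_{\nu'}(r)|\le A_j,\qquad|\dr_{\nu'}(r)-\dr_{\nu'}(r_{\nu'})|\le A_{j-1}.
\]
At a fixed radius, the drops of the children sum to the drop of $\nu$. Hence
\[
\dr_\nu(r_\nu)\ge\sum_{\nu'\text{ child of }\nu}\big(\dr_{\nu'}(r_{\nu'})-17A_{j-1}\big).
\]
Similarly, a call $\nu$ of level $k$ satisfies $\dr_\nu(\bar\rho)\ge\dr_\nu(r_\nu)-A_k$.

\emph{Summation.} The values $\dr_\nu(\bar\rho)$ over the calls of level $k$ telescope. Their sum is at most $M(\theta_0)-\inf M\le F(\theta_0)-\inf F\le\bar\Delta$. Expanding the recursion and using $17A_j=4352\cdot16^j$ and \eqref{W},
\[
\bar\Delta\ge32000N-4352W\ge18944N-8704\cdot32^k .
\]
So $N\le\bar\Delta+32^k$, and \eqref{W} gives the lemma. \qed

\subsection{Proof of Theorem~\ref{main}}

We work in the scaled units, where $\bar V=O(V)$ and $1+\bar\Delta+\bar D=O(K)$. We first analyze the algorithm without its sample budget.

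\emph{Probability of success.} Whatever the outcomes of the requests, one call of level $k$ contains at most $2\cdot96^k$ calls. This number is $O(K)$ by \eqref{scales}. By Lemma~\ref{count}, the calls of level $k$ that end before the first failed request contain $O(K)$ calls in total. Each call accounts for $O(1)$ requests if we charge each scan of positive level to the child it creates. Step~3 of Algorithm~\ref{alg2} adds $k=O(K)$ requests.

Thus there is an absolute constant $C_2\ge2$ such that either the algorithm ends without a failed request, or one of its first $C_2K$ requests fails. By Lemma~\ref{prim} and a union bound, the second case has probability at most $C_2Ke^{-\Lambda}=\delta$. From now on all requests succeed.

\emph{Identification of the radius.} We claim that in Step~3 the current call of level $j$ satisfies
\begin{equation}\label{inv}
|\bar\rho-r(\cA)||I|\le A_j .
\end{equation}
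For $j=k$ this is Lemma~\ref{prop}(b). Suppose that it holds at a level $j\ge1$, and put $s=(\bar\rho-r(\cA))|I|$.

Validity and Lemma~\ref{geom}(a) give $\|\theta^+-\theta^-\|^2\le40a_j$. Hence $\Var Z\le2\bar D^2+80\bar G^2a_j$. By \eqref{scales}, the estimate of $\Ex Z$ has error at most $\sigma_j$ when $C_1$ is large enough. So $|\hat s-s|\le2\sigma_j=A_{j-1}/8$.

The current call is complete, so it stores a complete child for each of the $32$ offsets. Since $|s|\le16A_{j-1}$, some offset is within $A_{j-1}/2$ of $s$. The offset $s_b$ nearest to $\hat s$ therefore satisfies $|s_b-s|\le\frac34A_{j-1}$. Let $\cA'$ be the anchor of the corresponding child. Using $I'\subseteq I$ and Lemma~\ref{prop}(b),
\[
|\bar\rho-r(\cA')||I'|\le|s-s_b|\frac{|I'|}{|I|}+\frac{A_{j-1}}4\le A_{j-1}.
\]
This proves \eqref{inv} at all levels.

\emph{Accuracy of the output.} Let $z$ be the center of the selected call of level $0$. By \eqref{inv} and validity, the minimizers of $\Phi_{z,\bar\rho}$ lie in $\Theta\times I$. Lemmas~\ref{geom}(c) and~\ref{prop}(c) give $E_{z,\bar\rho}(\hat u)\le144+A_0=400$. The call is complete, so $\|\hat\theta-z\|\le200$. Lemma~\ref{geom}(b) then gives $E_{\hat\theta,\bar\rho}(\hat u)\le620^2$.

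The left side is the residual of $\hat u$ in the scaled units. In the original units, $\cR(\hat u)\le620^2\tau\le\epsilon^2/(8\ell)$. The gradient bound follows from \eqref{res}.

\emph{Number of samples.} A scan of level $j$ uses $O(\Lambda\bar V16^j)$ samples. There is one scan of level $j\ge1$ for each call of level $j-1$, and one scan of level $0$ for each call of level $0$. Forming an anchor of level $k$ uses $O(\Lambda\bar V16^k)$ samples. By Lemma~\ref{count}, Step~2 uses $O(\Lambda\bar V(\bar\Delta+32^k))$ samples in total. Step~3 uses $O(\Lambda(\bar V16^k+\bar D^2))$ samples.

By \eqref{scales} and $\bar D\le\bar V$, the sum is $O(\Lambda\bar V(1+\bar\Delta+\bar D))=O(VK\log(K/\delta))$. For $C$ large enough, the budget is therefore not exceeded when all requests succeed. Each sample is used in at most three augmentation steps. \qed

\section{Proofs for Sections~\ref{sec42} and~\ref{sec43}}

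\subsection{Proof of Corollary~\ref{strong}}

The function $F$ is a supremum of $\lambda$-strongly convex functions, so it is $\lambda$-strongly convex. Let $p$ attain the minimum in $M(\theta)$. Then $\|\theta-p\|=\|\nabla M(\theta)\|/(2\lambda)$. Since $\nabla M(\theta)$ is a subgradient at $p$, strong convexity gives $\|p-\theta_R\|\le\|\nabla M(\theta)\|/\lambda$. Adding the two bounds gives \eqref{dist}. \qed

\subsection{The Solutions of Example~\ref{hard}}

Moving mass with $y=0$ cannot increase the cost. The mass with $y=1$ can be moved by an expected distance of at most $1/(2\pi_i)$. Replacing its random destination by the mean destination does not increase this distance. By concavity, it does not decrease the cost either. Hence, under $Q_i$,
\[
F_i(\theta)=\tfrac12(\theta-\omega)^2+\pi_i\max\big\{3x_1+\theta x_2-\tfrac12\|x\|^2:\ x\in[-1,1]^2,\ \|x\|\le1/(2\pi_i)\big\}.
\]

For $i=0$, the feasible set is the unit disc and the maximum is $\sqrt{9+\theta^2}-\frac12$. So $\theta_R(Q_0)$ solves $\theta+\theta/(2\sqrt{9+\theta^2})=\omega$.

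For $i=1$ and $|\theta|\le\omega$, the maximizer over the square is $(1,\theta)$, and this point is feasible. So $F_1'(\theta)=(1+\pi_1)\theta-\omega$ on $(-\omega,\omega)$. The function $F_1$ is convex and $\pi_1\ge0.48$. We conclude that
\begin{equation}\label{sol}
\theta_R(Q_0)\ge\frac{6\omega}7,\qquad\theta_R(Q_1)=\frac\omega{1+\pi_1}\le0.68\,\omega .
\end{equation}

\subsection{Proof of Proposition~\ref{compare}}

Let $u'=\Pi_U(u-\nabla H(u)/L')$. The projection inequality gives $\langle\nabla H(u),u'-u\rangle\le-L'\|u'-u\|^2$. By \eqref{dual} and smoothness,
\[
M(\theta)\le H(u')+\ell\|u'-u\|^2\le H(u)+\langle\nabla H(u),u'-u\rangle+\frac{L'}2\|u'-u\|^2\le H(u)-\frac{\|\mathcal G(u)\|^2}{2L'} .
\]
This is the left inequality in \eqref{sandwich}.

Since $H+\frac\ell2\|\theta\|^2$ is jointly convex, every $u'\in U$ satisfies
\[
H(u')+\ell\|\theta'-\theta\|^2\ge H(u)+\langle\nabla_\theta H(u),\theta'-\theta\rangle+\tfrac\ell2\|\theta'-\theta\|^2+\nabla_\gamma H(u)(\gamma'-\gamma).
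\]
Minimizing over $u'$ gives the right inequality.

Now take Example~\ref{hard} with $Q_0$, $\theta=2\omega/3$ and $\gamma=0$. The unique inner maximizers are $x'=(1,\theta)$ for $y=1$ and $x'=0$ for $y=0$. By Danskin's theorem,
\[
\nabla_\theta H=\theta-\omega+\frac\theta2=0,\qquad|\nabla_\gamma H|=\frac{\sqrt{1+\theta^2}-1}2\le\frac{\theta^2}4=\frac{\omega^2}9 .
\]
By \eqref{dist} with $\lambda=1$ and \eqref{sol}, $\|\nabla M(\theta)\|\ge\frac23(\frac67-\frac23)\omega\ge\omega/8$. \qed

\subsection{Proof of Theorem~\ref{lower}}

We have $0\le\frac12-\pi_1\le\omega^2/4$. The Kullback--Leibler divergence is at most the $\chi^2$ divergence, so
\[
\mathrm{KL}(Q_1\|Q_0)\le4(\pi_1-\tfrac12)^2\le\omega^4/4 .
\]
The Bretagnolle--Huber inequality \citep[Lemma~2.6]{tsybakov2009} states that $P(B)+P'(B^c)\ge\frac12\exp(-\mathrm{KL}(P'\|P))$ for all distributions $P,P'$ and every event $B$. Apply it to the joint laws of the $T$ samples and the internal randomness under $Q_0$ and $Q_1$, with $B=\{|\hat\theta-\theta_R(Q_0)|\ge\omega/12\}$.

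By \eqref{sol}, the two solutions are more than $\omega/6$ apart. So on $B^c$ we have $|\hat\theta-\theta_R(Q_1)|\ge\omega/12$. The two error probabilities therefore sum to at least $\frac12\exp(-T\omega^4/4)$, which proves the first claim.

For $\omega=20\epsilon$, inequality \eqref{dist} places every $\epsilon$-stationary policy within $3\epsilon/2<\omega/12$ of the solution. Hence $\delta\ge\frac14\exp(-40000\,T\epsilon^4)$, which is the second claim. \qed

\end{document}
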